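\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\operatorname{clip}_\tau}
\newcommand{\hb}{\hat\beta}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\alg}{\textsf{Clip21-SGD2M}}
\newcommand{\avg}{\frac1T\sum_{t=0}^{T-1}\|\nabla f(x^t)\|^2}

\title{\bf Double Momentum Keeps Clipping Inactive:\\ A Short Convergence Proof for Clip21-SGD2M}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{islamov2025} proved that \alg{}, a differentially private method for Federated Learning, converges with high probability on smooth non-convex problems with arbitrarily heterogeneous data. Their proof combines a four-term Lyapunov function with a probabilistic induction over eight conditions. We give a short, self-contained proof. It rests on the observation that, for every parameter choice their theorem allows, with high probability nothing is ever clipped. The method then consists of two exponential moving averages, and one tracking inequality bounds both their error and the input of the clipping operator. Probability enters only through three bounds on the noise. We recover the original guarantee, with the same constant, under three simple parameter conditions that are weaker than the original ones. The resulting rate is slightly sharper.
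\end{abstract}

\section{Introduction}

In Federated Learning (FL), several workers train one model while keeping their data to themselves \citep{mcmahan2017}. A formal guarantee of Differential Privacy (DP) is usually obtained by clipping what a worker sends and adding Gaussian noise \citep{dwork2014,abadi2016}. Clipping biases the updates, and when the workers' data differ, this bias can stall even full-batch gradient descent \citep{chen2020}.

The method \alg{} of \citet{islamov2025} removes the bias by combining Error Feedback with two momentum steps. Their main theorem allows stochastic gradients and DP noise together, and assumes no uniform bound on the gradients or on their dissimilarity. Its proof treats clipping as a compressor whose contraction factor depends on the trajectory. The trajectory is controlled by a Lyapunov function, and the noise terms in that function depend on the trajectory again. Untangling these dependencies takes a long argument, which raises a question:
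\begin{center}
\emph{Is there a direct proof of the full guarantee for} \alg{}\emph{?}
\end{center}

\paragraph{Our contributions.} We give such a proof.
\begin{itemize}
\item We show that clipping is inactive as long as the workers' momentum vectors move slowly (Lemma~\ref{lem:slow}). This replaces the analysis of clipping as a compressor.
\item We prove convergence by a deterministic induction with one hypothesis, on an event that concerns only the noise (Theorem~\ref{th:main}). No Lyapunov function, stopping time or truncation is used, and no inner product of noise and iterates has to be concentrated.
\item We deduce the main theorem of \citet{islamov2025} (Theorem~\ref{th:dp}) and its privacy--utility trade-off (Corollary~\ref{cor:privacy}). The assumption on their initial Lyapunov value is weakened to one on $f(x^0)-f^*$, and two of the three terms in their rate drop out. Every parameter choice admitted by their full statement is covered.
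\end{itemize}

\subsection{Problem Formulation and Assumptions}

The goal is to find an approximate stationary point of $f:=\frac1n\sum_{i=1}^nf_i$, where $f_i\colon\R^d\to\R$ is the loss of worker $i\in[n]$. The setting is that of \citet{islamov2025}.

\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $f^*:=\inf f>-\infty$.
\end{assumption}

\begin{assumption}\label{as:noise}
In round $t$, worker $i$ draws a fresh independent sample $\xi_i^t$. Conditionally on everything drawn before it, the error $\theta_i^t:=\nabla f_i(x^t,\xi_i^t)-\nabla f_i(x^t)$ has mean zero and satisfies $\E\exp(\|\theta_i^t\|^2/\sigma^2)\le e$. The case $\sigma=0$ means $\theta_i^t=0$.
\end{assumption}

The operator $\clip$ is the Euclidean projection onto the ball of radius $\tau>0$ about the origin. A randomized map $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal M(D)\in S)\le e^\varepsilon\Pr(\mathcal M(D')\in S)+\delta$ for all adjacent datasets $D,D'$ and all measurable $S$. A method is \emph{locally} $(\varepsilon,\delta)$-DP if this holds for the messages of each worker as a function of that worker's data.

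Throughout, $T$ is the number of rounds, $\sigma_\omega^2$ is the variance of the DP noise, and $\Delta>0$ is any number with $\Delta\ge f(x^0)-f^*$. We put
\[
B:=\max\Big\{3\tau,\ \max_i\|\nabla f_i(x^0)\|\Big\},\qquad \rho:=\frac{\sqrt d\,\sigma_\omega}{\tau\sqrt{nT}}.
\]

\subsection{Related Work}

\paragraph{Error Feedback and Clipping.}
\citet{richtarik2021} introduced \textsf{EF21}, and \citet{fatkhullin2023} added momentum to it to avoid large batches. \citet{khirirat2023} used clipping in place of the compressor and showed that, with exact gradients, it switches off after finitely many steps. The closest work is \citet{islamov2025}. From it we take the method, the splitting of the server's estimate into a clean part and accumulated DP noise, the scaling of the parameters, and the idea of bounding the clipping input by induction. The Byzantine-robust extension of \citet{islamov2026} is built on the same Lyapunov function. We know of no other proof of the theorem. Table~\ref{tab} compares the original argument with ours.

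\begin{table}[t]
\centering\small
\caption{Two proofs of the guarantee for \alg{} with stochastic gradients and DP noise.}\label{tab}
\begin{tabular}{lll}
\toprule
& \citet{islamov2025} & This paper\\
\midrule
Clipping & input-dependent contraction & shown to be inactive\\
Lyapunov function & four terms & none\\
Induction & probabilistic, eight conditions & deterministic, one condition\\
Concentration & three noise bounds and seven sums & three noise bounds\\
& of truncated inner products & \\
Parameter conditions & more than a dozen & three\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Inactive Clipping.}
Analyses of private methods often make clipping inactive by assuming bounded gradients \citep[e.g.,][]{noble2022}. \citet{murata2023} privatize gradient differences, which smoothness makes short. \citet{gaash2025} use light tails to control the effect of clipping with high probability. Here inactivity is a conclusion, and it holds for every $\tau>0$, however small compared with the gradients.

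\paragraph{Momentum in High Probability.}
Splitting the momentum error into a drift and a weighted sum of noise, and concentrating only the latter, is the approach of \citet{cutkosky2020,cutkosky2021}. Their steps are normalized, which bounds the drift at once. We instead absorb the drift into the negative term of the descent inequality, as is done for \textsf{PAGE} \citep{li2021} and \textsf{EF21}. Our concentration lemma is known \citep[see][]{juditsky2008}; we include a proof by the $\cosh$ method of \citet{pinelis1994}.

\section{Inactivity of Clipping in Clip21-SGD2M}\label{sec:inactive}

Algorithm~\ref{alg} states the method with its default zero initialization, which is the one used in the original proof.\footnote{That proof sets the buffers to zero at index $-1$ and makes one update at $x^0$ without DP noise. Since $x^1=x^0$ in Algorithm~\ref{alg}, this amounts to shifting the index by one and setting $\omega_i^1=0$. Our argument applies to that convention too.} Appendix~\ref{app:init} treats other initializations.

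\begin{algorithm}[t]
\caption{\alg{} \citep{islamov2025}}\label{alg}
\begin{algorithmic}[1]
\Require $x^0\in\R^d$, $\gamma>0$, $\beta,\hb\in(0,1]$, $\tau>0$, $\sigma_\omega\ge0$; $g^0=g_i^0=v_i^0=0$
\For{$t=1,\dots,T$}
\State $x^t=x^{t-1}-\gamma g^{t-1}$
\For{each worker $i\in[n]$}
\State $v_i^t=(1-\beta)v_i^{t-1}+\beta\nabla f_i(x^t,\xi_i^t)$
\State $g_i^t=g_i^{t-1}+\hb\clip(v_i^t-g_i^{t-1})$
\State send $m_i^t=\clip(v_i^t-g_i^{t-1})+\omega_i^t$, with independent $\omega_i^t\sim\mathcal N(0,\sigma_\omega^2I)$
\EndFor
\State $g^t=g^{t-1}+\frac{\hb}{n}\sum_{i=1}^nm_i^t$
\EndFor
\end{algorithmic}
\end{algorithm}

We first recall the result to be reproved. Let $M_0:=\sqrt{L\Delta}+B+\sigma$, and let $\Phi^0\ge f(x^0)-f^*$ be the initial value of the original Lyapunov function. The main theorem of \citet[Section~3.3]{islamov2025} says that if $\Delta\ge\Phi^0$, then for suitable $\gamma,\beta,\hb$, with probability at least $1-\alpha$,
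\begin{equation}\label{eq:source}
\avg\le\tO\left(\Big(\frac{L\Delta\,\sigma B^2M_0\,\rho^2}{\sqrt{nT}}\Big)^{1/3}+\sqrt{L\Delta}\,M_0\big(\rho+\rho^{2/3}\big)\right),
\end{equation}
up to terms of higher order in $1/T$. Everywhere in this paper, $\tO$ itself hides only constants and logarithms.

Say that clipping is \emph{inactive} in round $t$ if $\|v_i^t-g_i^{t-1}\|\le\tau$ for all $i$. The vectors $v_i^t$ and $g_i^t$ start together, and $g_i^t$ can move by up to $\hb\tau$ per round. So it keeps up with $v_i^t$ whenever $v_i^t$ moves no faster than that.

\begin{lemma}\label{lem:slow}
Suppose that $\|v_i^t-v_i^{t-1}\|\le\hb\tau$ for all $i\in[n]$ and $1\le t\le k$. Then clipping is inactive in rounds $1,\dots,k$.
\end{lemma}
\begin{proof}
We show by induction that $\|v_i^t-g_i^t\|\le(1-\hb)\tau$. This is clear for $t=0$. If it holds at $t-1$, then $\|v_i^t-g_i^{t-1}\|\le\hb\tau+(1-\hb)\tau=\tau$. Hence nothing is clipped, and $v_i^t-g_i^t=(1-\hb)(v_i^t-g_i^{t-1})$ has norm at most $(1-\hb)\tau$.
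\end{proof}

The increment $v_i^t-v_i^{t-1}$ is proportional to $\beta$. We can therefore hope to meet the hypothesis by making $\beta/\hb$ small, even if the gradients are far larger than $\tau$.

\section{Clip21-SGD2M: Theoretical Results}

For $\alpha\in(0,1)$ let $\ell:=\log(6T/\alpha)$, and define three noise levels and one scale:
\begin{equation}\label{eq:abc}
a^2:=\frac{12\,d\sigma_\omega^2T\ell}{n},\qquad b^2:=4\sigma^2\log\frac{6nT}{\alpha},\qquad c^2:=4\sigma^2\ell,\qquad M:=B+\sqrt{L\Delta}+2b.
\end{equation}
Note that $M=\tO(M_0)$. All our rates follow from one bound.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and put $\nu:=c\sqrt{\beta/n}+\hb a$. Suppose that $\gamma>0$ and $\beta,\hb\in(0,1]$ satisfy
\[
\textup{(i)}\ \ 6L\gamma\le\beta,\qquad\quad\textup{(ii)}\ \ 2\beta M\le\hb\tau,\qquad\quad\textup{(iii)}\ \ 15\gamma T\nu^2\le\Delta.
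\]
Then, with probability at least $1-\alpha$, clipping is inactive in all $T$ rounds of Algorithm~\ref{alg} and
\begin{equation}\label{eq:main}
\avg\le\frac{4\Delta}{\gamma T}.
\end{equation}
\end{theorem}

\noindent\emph{Proof sketch.} We fix an outcome on which the noise is small and follow a cycle of three implications. If the $v_i^t$ have moved slowly so far, nothing has been clipped, so $g^t$ is a twice-averaged gradient plus noise. The descent inequality then bounds both $\sum_t\|\nabla f(x^t)\|^2$ and $\sum_t\|g^t\|^2$. The second sum limits how far each $v_i^t$ lags behind $\nabla f_i(x^t)$, so its next move is slow as well. Appendix~\ref{app:main} has the complete proof.

\medskip
The full statement of the original theorem lists restrictions on $\gamma,\beta,\hb$, and its proof derives exactly \eqref{eq:main} from them. Those restrictions imply (i)--(iii), as we check in Appendix~\ref{app:compare}. Thus Theorem~\ref{th:main} contains the original guarantee in its explicit form. The corollaries below and Theorem~\ref{th:dp} are proved by choosing parameters (Appendix~\ref{app:rates}), and all are under Assumptions~\ref{as:smooth} and~\ref{as:noise}.

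\subsection{The Deterministic Case}

\begin{corollary}\label{cor:det}
Let $\sigma=\sigma_\omega=0$ and $\hb\in(0,1]$. With $\beta=8L\gamma=\hb\tau/(2M)$, clipping is never active and
\[
\avg\le\frac{64L\Delta\,(B+\sqrt{L\Delta})}{\hb\tau T}.
\]
\end{corollary}

This is the order given by the full deterministic statement of \citet{islamov2025}, which also requires $\beta=\mathcal O(\hb\tau/\sqrt{L\Delta})$. Their simplified statement displays $1+B/\tau$ in place of $(B+\sqrt{L\Delta})/\tau$; we claim only the latter.

\subsection{The Stochastic Case without DP Noise}

\begin{corollary}\label{cor:stoch}
Let $\sigma_\omega=0$ and $\hb\in(0,1]$. There are $\gamma,\beta$ such that, with probability at least $1-\alpha$,
\[
\avg\le\tO\left(\frac{L\Delta M_0}{\hb\tau T}+\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}\right).
\]
\end{corollary}

The leading term of the original bound is $\sigma M_0/\sqrt{nT}$. Ours involves neither $B$ nor $\sigma^2$.

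\subsection{The Stochastic Case with DP Noise}

\begin{theorem}\label{th:dp}
For all $T\ge1$, $\tau>0$ and $\sigma_\omega\ge0$ there are $\gamma,\beta,\hb$ such that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:rate}
\avg\le\tO\left((L\Delta M_0\,\rho)^{2/3}+\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{L\Delta M_0}{\tau T}\right).
\end{equation}
In particular, \eqref{eq:source} holds.
\end{theorem}

For the last claim, $M_0\ge\sqrt{L\Delta}$ gives $(L\Delta M_0\rho)^{2/3}\le\sqrt{L\Delta}\,M_0\rho^{2/3}$, which is the last term of \eqref{eq:source}. The other two terms of \eqref{eq:rate} are the non-private ones. They decay faster in $T$ than $\rho^{2/3}\propto T^{-1/3}$, and they are among the higher-order terms omitted from \eqref{eq:source}.

\begin{corollary}\label{cor:privacy}
Let $\varepsilon,\delta\in(0,1)$. If $\sigma_\omega\ge\frac{4\tau}{\varepsilon}\sqrt{T\log(e/\delta)}$, then Algorithm~\ref{alg} is locally $(\varepsilon,\delta)$-DP for any fixed $\gamma,\beta,\hb$. If $\sigma_\omega=\tO(\tau\sqrt T/\varepsilon)$, then the right-hand side of \eqref{eq:rate} is
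\[
\tO\left(\Big(L\Delta M_0\,\frac{\sqrt d}{\sqrt n\,\varepsilon}\Big)^{2/3}+\frac{\sigma\sqrt{L\Delta}}{\sqrt{nT}}+\frac{L\Delta M_0}{\tau T}\right).
\]
\end{corollary}

This implies the original trade-off, which has an additional term linear in $\sqrt d/(\sqrt n\varepsilon)$. The gain from dropping that term is modest. It dominates only when $\sqrt d\ge\sqrt n\varepsilon$, where neither bound improves on $\|\nabla f(x^0)\|^2\le2L\Delta$.

\section{Conclusion and Future Work}

In the range of parameters covered by its convergence theory, \alg{} behaves with high probability as a linear averaging scheme, and this makes its analysis short. Clipping is still needed, because privacy must hold for every dataset. Two questions remain. The first is whether the exponent $2/3$ can be improved for this method. The second is what happens when $\beta$ is large and $\tau$ is tiny, as in the experiments of \citet{islamov2025}. Clipping may then stay active, and neither analysis applies.

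\appendix

\section{Notation}

For a sequence $u=(u^t)_{t\ge0}$ in $\R^d$ and $\lambda\in(0,1]$, let
\[
|u|_K^2:=\sum_{t=0}^{K-1}\|u^t\|^2,\qquad (A_\lambda u)^t:=\sum_{s=1}^t\lambda(1-\lambda)^{t-s}u^s.
\]
Thus $A_\lambda u$ is the moving average with $(A_\lambda u)^0=0$ and $(A_\lambda u)^t=(1-\lambda)(A_\lambda u)^{t-1}+\lambda u^t$. The weights sum to at most one, both over $s$ and over $t$. The triangle and Jensen inequalities therefore give
\begin{equation}\label{eq:contract}
\|(A_\lambda u)^t\|\le\max_{1\le s\le t}\|u^s\|,\qquad |A_\lambda u|_K\le|u|_K.
\end{equation}
We set $\theta_i^0:=0$ and write
\[
G^t:=\nabla f(x^t),\qquad G_i^t:=\nabla f_i(x^t),\qquad\theta^t:=\frac1n\sum_{i=1}^n\theta_i^t,\qquad\Omega^t:=\frac1n\sum_{s=1}^t\sum_{i=1}^n\omega_i^s.
\]
Whether or not clipping is active, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:ident}
v_i=A_\beta(G_i+\theta_i),\qquad g=\frac1n\sum_{i=1}^ng_i+\hb\Omega.
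\end{equation}

\section{Useful Lemmas}

\begin{lemma}[Tracking]\label{lem:track}
Let $u$ be one of $G,G_1,\dots,G_n$, let $\lambda\in(0,1]$, and put $r:=u-A_\lambda u$. For $1\le K\le T$,
\[
\|r^K\|^2+\lambda|r|_K^2\le\|u^0\|^2+\frac{L^2\gamma^2}{\lambda}|g|_K^2.
\]
\end{lemma}
\begin{proof}
We have $r^0=u^0$ and $r^{t+1}=(1-\lambda)(r^t+u^{t+1}-u^t)$. Smoothness gives $\|u^{t+1}-u^t\|\le L\gamma\|g^t\|$. By convexity of the square,
\[
\|r^{t+1}\|^2\le\Big((1-\lambda)\|r^t\|+\lambda\cdot\frac{L\gamma}{\lambda}\|g^t\|\Big)^2\le(1-\lambda)\|r^t\|^2+\frac{L^2\gamma^2}{\lambda}\|g^t\|^2.
\]
Sum over $0\le t<K$.
\end{proof}

\begin{lemma}[Standard vector concentration]\label{lem:conc}
Let $X_1,\dots,X_m$ be martingale differences in $\R^d$ with $\E[\exp(\|X_k\|^2/s_k^2)\mid\mathcal F_{k-1}]\le e$, where the constants $s_k$ satisfy $\sum_ks_k^2\le V$. Then for every $q>0$,
\[
\Pr\Big(\Big\|\sum_{k=1}^mX_k\Big\|>2\sqrt{Vq}\Big)\le2e^{-q}.
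\]
\end{lemma}
\begin{proof}
Terms with $s_k=0$ vanish, so assume $s_k>0$. The smooth function $\phi(x):=\cosh\|x\|$ satisfies $\nabla^2\phi(x)\preceq\phi(x)I$ and $\phi(x+y)\le\phi(x)e^{\|y\|}$. Taylor's formula with integral remainder gives
\[
\phi(x+y)\le\langle\nabla\phi(x),y\rangle+\phi(x)\big(e^{\|y\|}-\|y\|\big).
\]
For $\lambda>0$ we have $\E[e^{\lambda\|X_k\|}-\lambda\|X_k\|\mid\mathcal F_{k-1}]\le e^{\lambda^2s_k^2}$. If $\lambda s_k\le1$, this follows from $e^r-r\le e^{r^2}$ and Jensen's inequality. Otherwise it follows from $\lambda\|X_k\|\le\frac12(\lambda^2s_k^2+\|X_k\|^2/s_k^2)$ and Jensen's inequality. Conditioning on each $\mathcal F_{k-1}$ in turn removes the linear terms and yields $\E\phi(\lambda\sum_kX_k)\le e^{\lambda^2V}$. By Markov's inequality, the probability in question is at most $2\exp(\lambda^2V-2\lambda\sqrt{Vq})$. Take $\lambda=\sqrt{q/V}$.
\end{proof}

\section{Proof of Theorem~\ref{th:main} (Convergence of Clip21-SGD2M)}\label{app:main}

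\paragraph{The noise.} With probability at least $1-\alpha$, for all $i\in[n]$ and $1\le t\le T$,
\begin{equation}\label{eq:event}
\|\theta_i^t\|\le b,\qquad\|(A_\beta\theta)^t\|\le c\sqrt{\beta/n},\qquad\|\Omega^t\|\le a.
\end{equation}
Each bound is an instance of Lemma~\ref{lem:conc}.
\begin{itemize}
\item For the first, use the single term $\theta_i^t$, with $V=\sigma^2$ and $q=\log(6nT/\alpha)$.
\item For the second, use the terms $\frac\beta n(1-\beta)^{t-s}\theta_i^s$, ordered by $s$ and then by $i$, with $q=\ell$. We may take $V=\beta\sigma^2/n$, because $\sum_{j\ge0}\beta^2(1-\beta)^{2j}\le\beta$.
\item For the third, use the single Gaussian term $\Omega^t$, with $V=3d\sigma_\omega^2T/n$ and $q=\ell$. This is allowed because $\E\exp(\|\Omega^t\|^2/V)\le(1-\frac2{3d})^{-d/2}\le\sqrt3$.
\end{itemize}
By a union bound, each of the three families fails with probability at most $\alpha/3$. Fix an outcome satisfying \eqref{eq:event}. The rest of the proof is deterministic.

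\paragraph{The induction.} Since $M\ge\tau$, condition (ii) gives $\beta\le\hb/2\le1/2$. We prove by induction on $K=1,\dots,T$ that
\begin{equation}\label{eq:ind}
\|v_i^K-v_i^{K-1}\|\le2\beta M\qquad\text{for all }i\in[n].
\end{equation}
Assume this for all rounds $1\le t<K$. For $K=1$ nothing is assumed.

\paragraph{Step 1: the method is linear before round $K$.} By (ii) and Lemma~\ref{lem:slow}, clipping is inactive in these rounds, so $g_i^t=(A_{\hb}v_i)^t$ for $t<K$. By \eqref{eq:ident}, at the indices $t<K$,
\begin{equation}\label{eq:split}
G-g=(G-A_{\hb}G)+A_{\hb}(G-A_\beta G)-N,\qquad N:=A_{\hb}A_\beta\theta+\hb\Omega.
\end{equation}
By \eqref{eq:contract} and \eqref{eq:event}, $\|N^t\|\le\nu$. Hence (iii) gives $|N|_K^2\le\Delta/(15\gamma)$.

\paragraph{Step 2: descent.} Smoothness implies $\|G^0\|^2\le2L(f(x^0)-f^*)\le2L\Delta$. For $\lambda\in\{\beta,\hb\}$ we have $\lambda\ge6L\gamma$, so Lemma~\ref{lem:track} gives
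\[
|G-A_\lambda G|_K^2\le\frac{\|G^0\|^2}{\lambda}+\frac{L^2\gamma^2}{\lambda^2}|g|_K^2\le\frac{\Delta}{3\gamma}+\frac{|g|_K^2}{36}=:R^2.
\]
By \eqref{eq:split}, \eqref{eq:contract} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:err}
|G-g|_K^2\le(2R+|N|_K)^2\le5\big(R^2+|N|_K^2\big)\le\frac{2\Delta}{\gamma}+\frac5{36}|g|_K^2.
\end{equation}
Smoothness also gives
\begin{align*}
f(x^{t+1})-f(x^t)&\le-\gamma\langle G^t,g^t\rangle+\frac{L\gamma^2}2\|g^t\|^2\\
&=-\frac\gamma2\Big(\|G^t\|^2+(1-L\gamma)\|g^t\|^2-\|G^t-g^t\|^2\Big).
\end{align*}
Sum over $0\le t<K$, and use $f(x^0)-f(x^K)\le\Delta$ and \eqref{eq:err}. Since $1-L\gamma-\frac5{36}\ge\frac23$, we obtain
\begin{equation}\label{eq:energy}
|G|_K^2+\frac23|g|_K^2\le\frac{4\Delta}\gamma.
\end{equation}

\paragraph{Step 3: the next move is slow.} Apply Lemma~\ref{lem:track} to $r_i:=G_i-A_\beta G_i$. By \eqref{eq:energy} and (i),
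\[
\|r_i^K\|^2\le B^2+\frac{L^2\gamma^2}\beta\cdot\frac{6\Delta}\gamma\le B^2+L\Delta.
\]
The update of $v_i$ and \eqref{eq:ident} give
\[
(1-\beta)(v_i^K-v_i^{K-1})=\beta\big(G_i^K+\theta_i^K-v_i^K\big)=\beta\big(r_i^K+\theta_i^K-(A_\beta\theta_i)^K\big).
\]
By \eqref{eq:contract} and \eqref{eq:event}, the right-hand side has norm at most $\beta(B+\sqrt{L\Delta}+2b)=\beta M$. As $\beta\le1/2$, this proves \eqref{eq:ind}.

\medskip
The induction is complete. Lemma~\ref{lem:slow} now shows that clipping is inactive in all $T$ rounds, and \eqref{eq:energy} with $K=T$ is \eqref{eq:main}.\qed

\section{Proofs of Theorem~\ref{th:dp} and the Corollaries (Choice of Parameters)}\label{app:rates}

In a minimum, a fraction with denominator zero is read as $+\infty$.

\begin{proof}[Proof of Theorem~\ref{th:dp}]
Let $\kappa:=2M/\tau$, and choose
\[
\beta:=\min\left\{\frac1\kappa,\ \Big(\frac{nL\Delta}{10Tc^2}\Big)^{1/2},\ \Big(\frac{L\Delta}{10T\kappa^2a^2}\Big)^{1/3}\right\},\qquad\hb:=\kappa\beta,\qquad\gamma:=\frac\beta{6L}.
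\]
Then $\beta\le\hb\le1$, and (i) and (ii) hold with equality. Condition (iii) holds because
\[
15\gamma T\nu^2\le\frac{5T}L\Big(\frac{\beta^2c^2}n+\beta^3\kappa^2a^2\Big)\le\Delta.
\]
The bound of Theorem~\ref{th:main} is
\[
\frac{24L\Delta}{\beta T}\le24\left(\frac{\kappa L\Delta}T+c\sqrt{\frac{10L\Delta}{nT}}+\Big(\frac{\sqrt{10}\,\kappa a\,L\Delta}T\Big)^{2/3}\right).
\]
Since $\kappa a/T=2\sqrt{12\ell}\,M\rho$, $c=\tO(\sigma)$ and $M=\tO(M_0)$, this is \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:det} and~\ref{cor:stoch}]
In Corollary~\ref{cor:det}, $a=b=c=0$. So (i)--(iii) hold, \eqref{eq:event} holds surely, and \eqref{eq:main} is the claim. In Corollary~\ref{cor:stoch}, $a=0$. The choice $\beta=6L\gamma=\min\{\hb\tau/(2M),\sqrt{nL\Delta/(3Tc^2)}\}$ satisfies (i)--(iii), and \eqref{eq:main} gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:privacy}]
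The utility bound is \eqref{eq:rate} with $\rho=\tO(\sqrt d/(\sqrt n\varepsilon))$. For privacy we use three facts about zero-concentrated DP (zCDP) from \citet{bun2016}. A Gaussian mechanism with sensitivity $s$ and variance $\sigma_\omega^2$ is $s^2/(2\sigma_\omega^2)$-zCDP. These parameters add under adaptive composition. Finally, $z$-zCDP implies $(z+2\sqrt{z\log(1/\delta)},\delta)$-DP.

Condition on the sampling seeds and on the randomness of the other workers. Given the earlier messages, $m_i^t$ is a function of worker $i$'s data with norm at most $\tau$, plus fresh Gaussian noise. Its sensitivity is at most $2\tau$. The $T$ messages are therefore $z$-zCDP with $z=2T\tau^2/\sigma_\omega^2\le\varepsilon^2/(8\log(e/\delta))$, and $z+2\sqrt{z\log(1/\delta)}\le\varepsilon/8+\varepsilon/\sqrt2\le\varepsilon$. Averaging over the conditioning preserves $(\varepsilon,\delta)$-DP.
\end{proof}

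\section{Comparison with the Original Parameter Restrictions}\label{app:compare}

This appendix is not used in the proofs above. With $\ell':=\log(6(T+1)/\alpha)$, the full statement in \citet{islamov2025} uses the constants
\begin{gather*}
a':=(\sqrt2+2\sqrt{3\ell'})\,\sigma_\omega\sqrt{dT/n},\qquad c':=(\sqrt2+2\sqrt{3\ell'})\,\sigma,\\
b'^2:=2\sigma^2\log\frac{12(T+1)n}\alpha,\qquad B':=\max\Big\{3\tau,\max_i\|\nabla f_i(x^0)\|+b'\Big\}.
\end{gather*}
Hence $a\le a'$, $b\le\sqrt2\,b'$, $c^2\le c'^2/3$ and $B\le B'\le\frac32(B'-\tau)$. Its restrictions include $\beta=6L\gamma$, which gives (i), and
\[
\frac\beta{\hb\tau}\le\min\Big\{\frac1{14(B'-\tau)},\frac3{64\sqrt{L\Delta}},\frac1{22b'}\Big\},\qquad\beta^2\le\frac{3nL\Delta}{32Tc'^2},\qquad\hb^3\le\frac{4(L\Delta)^{3/2}}{\tau a'^2T}.
\]
The first of these gives $\beta M\le(\frac3{28}+\frac3{64}+\frac{\sqrt2}{11})\hb\tau\le\hb\tau/2$, which is (ii). Moreover,
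\[
\gamma T\frac{\beta c^2}n=\frac{\beta^2Tc^2}{6Ln}\le\frac\Delta{192},\qquad\gamma T\hb^2a^2=\frac{\beta T\hb^2a^2}{6L}\le\frac{\hb^3\tau Ta^2}{128L\sqrt{L\Delta}}\le\frac\Delta{32}.
\]
So $\gamma T\nu^2\le(192^{-1/2}+32^{-1/2})^2\Delta\le\Delta/16$, which gives (iii).

\section{Extension to Arbitrary Initialization}\label{app:init}

Suppose that the method starts from arbitrary vectors $v_i^0=v^0$ and $g_i^0=g^0$. Clipping may now be active at first, but this only adds a square-summable term to $N$. Put $D:=\|v^0-g^0\|$, redefine
\[
B:=\max\Big\{3\tau,\ D,\ \max_i\|\nabla f_i(x^0)-v^0\|\Big\},
\]
and define $M$ by \eqref{eq:abc} with this $B$. Let
\[
\Psi:=f(x^0)-f^*+\frac{2\gamma BD^2}{\hb\tau}+\frac{2\gamma}\beta\|\nabla f(x^0)-v^0\|^2.
\]
These are three of the four terms of $\Phi^0$ when its contraction parameter is $\eta=\tau/B$.

\begin{proposition}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold. If $\Delta\ge60\Psi$, $6L\gamma\le\beta$, $4\beta M\le\hb\tau$ and $60\gamma T\nu^2\le\Delta$, then \eqref{eq:main} holds with probability at least $1-\alpha$.
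\end{proposition}
\begin{proof}
We repeat the induction of Appendix~\ref{app:main}, changing Step~1. The hypothesis now gives $\|v_i^t-v_i^{t-1}\|\le\hb\tau/2$ for $1\le t<K$. Let $z_i^t:=v_i^t-g_i^{t-1}-\clip(v_i^t-g_i^{t-1})$, with $z_i^0:=0$, and let $d_t:=(D-t\hb\tau/2)_+$. We claim that for $t<K$,
\[
\|z_i^t\|\le d_t,\qquad\|v_i^t-g_i^t\|\le(1-\hb)\tau+d_t.
\]
This is clear for $t=0$. If it holds at $t-1$, then $p:=\|v_i^t-g_i^{t-1}\|\le\tau+d_{t-1}-\hb\tau/2$. Hence $\|z_i^t\|=(p-\tau)_+\le d_t$, and $\|v_i^t-g_i^t\|=p-\hb\min\{p,\tau\}\le(1-\hb)\tau+d_t$.

We have $v_i-v^0=A_\beta(G_i-v^0+\theta_i)$ and $g_i^t=(1-\hb)g_i^{t-1}+\hb(v_i^t-z_i^t)$. So \eqref{eq:split} holds with $G-v^0$ in place of $G$ on its right-hand side, and with $N+Z$ in place of $N$, where
\[
Z^t:=(1-\hb)^t(g^0-v^0)-\frac1n\sum_{i=1}^n(A_{\hb}z_i)^t.
\]
By \eqref{eq:contract}, $\sum_{t\ge1}d_t^2\le2D^3/(3\hb\tau)$ and $B\ge\max\{3\tau,D\}$,
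\[
|Z|_K^2\le\frac{2D^2}{\hb}+\frac{4D^3}{3\hb\tau}\le\frac{2BD^2}{\hb\tau}\le\frac\Delta{60\gamma}.
\]
Also $|N|_K^2\le\Delta/(60\gamma)$, so $|N+Z|_K^2\le\Delta/(15\gamma)$. Lemma~\ref{lem:track} holds for $G-v^0$ and $G_i-v^0$ with the same proof, and we have $\|G^0-v^0\|^2/\beta\le\Delta/(3\gamma)$ and $\|G_i^0-v^0\|\le B$. Steps~2 and~3 therefore apply unchanged.
\end{proof}

Taking $\kappa=4M/\tau$, and $40$ in place of $10$, in Appendix~\ref{app:rates} gives the rate \eqref{eq:rate} in this setting too.

\end{document}
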